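# A Short Proof of the Finite-Time Bounds for Constrained Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Thompson sampling (Con-TS) selects wireless transmission rates to maximize throughput under a target packet success probability. Saxena et al. (2019) state prior-independent Bayesian bounds on its constraint violation and regret, for $K$ rates and $T$ transmission intervals. We analyze both quantities with one elementary lemma, using no confidence bounds. Under the hypotheses of the original proofs, the expected violation is at most $\sqrt{2KT}+\sqrt T$ and the Bayesian regret is at most $r_{\max}\sqrt{2KT}$. The original regret statement has a positive part inside the expectation, and we show that in this form it is false as a prior-independent claim. For the uniform prior we recover that form at the stated rate, with a constant that depends on the target.

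## 1. Introduction

A wireless transmitter must learn from acknowledgements how fast it can send. High rates carry more data but lose more packets, and lost packets add latency. Saxena et al. (2019) model this trade-off as a bandit with a linear constraint and propose the Con-TS algorithm. Let $V$ be the cumulative shortfall in packet success probability and $R$ the cumulative shortfall in throughput. Their Theorems 3 and 4 assert

$$\mathbb E[V_+]\le 12\sqrt{KT}+O(K^2\log T\sqrt T),\tag{1}$$

$$\mathbb E[R_+]\le r_{\max}\big(6\sqrt{KT}+12\sqrt{KT\log K}\big),\tag{2}$$

where $z_+=\max(z,0)$. These bounds are presented as prior-independent. Their proofs assume that Con-TS samples from the true posterior, and the proof of (1) also assumes that the sampled linear program (LP) is almost surely feasible.

**Contributions:**

(i) Under these hypotheses we prove (1) in the stronger form $\mathbb E[V_+]\le\sqrt{2KT}+\sqrt T$, and we prove $|\mathbb E[R]|\le r_{\max}\sqrt{2KT}$. The whole argument is Lemma 1 and Secs. 8.1 and 8.2. It uses Bayes' rule, the Jensen and Cauchy–Schwarz inequalities, and the orthogonality of martingale differences.

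(ii) We show that (2) cannot be proved as stated: under the same hypotheses, $\mathbb E[R_+]$ can be linear in $T$. This is why (i) bounds $\mathbb E[R]$.

(iii) As a supplement, which (i) does not need, we treat the uniform prior, under which the LP can be infeasible. We prove (1) on the feasible instances, and we prove (2) with its positive part, up to a factor depending on the target $\tau$. Here we fall short of the printed constants 6 and 12, which our bound implies for $\tau\le1/3$ but not for all $\tau$.

## 2. Related Work

Posterior sampling goes back to Thompson (1933). Russo and Van Roy (2014) bounded its Bayesian regret by inserting confidence bounds into the analysis. Bubeck and Liu (2013) obtained $14\sqrt{KT}$ in this way, using the refined confidence bounds of Audibert and Bubeck (2009). Ferreira et al. (2018) applied the method to inventory constraints. The proofs of Saxena et al. (2019) import three estimates from that work (Lemmas EC.1 and EC.2, and EC.27), and the later analysis of Saxena et al. (2020) again relies on Lemma EC.2. We know of no other proof of the Con-TS bounds.

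A second approach tracks the posterior probability that each arm is optimal. Russo and Van Roy (2016) used its Shannon entropy as a potential, and the one-step regret identity in Sec. 8.2 is a weighted form of theirs. The work closest to ours is Lattimore and Szepesvári (2019), who obtained $\sqrt{2KT}$ for unconstrained bandits from a square-root potential and a general theorem on Bregman divergences. The potential and the Cauchy–Schwarz step in Lemma 1 are theirs. We apply them to the LP weights and compute the decrease directly from Bayes' rule, one arm at a time. Bubeck and Sellke (2019) also account for information arm by arm. Our main addition is the decomposition in Sec. 8.1, which lets the same lemma control the positive part of the violation.

O'Donoghue and Lattimore (2021) note that infeasible instances make constrained Bayesian regret ill-defined, and they assume bounded Lagrange multipliers. We make no assumption on the multipliers. Our treatment of the uniform prior uses the Beta–binomial identity and a split by play counts, as in Agrawal and Goyal (2013).

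## 3. Model and Objectives

### 3.1 Wireless Link Model

There are $K\ge2$ positive rates $r_1,\dots,r_K$, the largest being $r_{\max}$. The vector $\mu\in[0,1]^K$ of packet success probabilities is drawn once from a prior. In interval $t=1,\dots,T$, the transmitter selects an arm $k(t)$ and observes $x(t)\in\{0,1\}$. Given $\mu$ and everything that precedes it, $x(t)$ is Bernoulli with mean $\mu_{k(t)}$.

### 3.2 Optimal Rate Selection

For a target $\tau\in(0,1]$, the rate selection LP over probability vectors $y$ is

$$\text{maximize }\sum_k y_kr_k\mu_k\quad\text{subject to }\langle y,\mu\rangle\ge\tau .$$

It is feasible exactly when $\mu$ lies in $F=\{\mu:\max_k\mu_k\ge\tau\}$. Fix a measurable solver $\pi$ that returns an optimal vector on $F$ and the uniform vector outside $F$. The benchmark is $p^*=\pi(\mu)$. If $k(t)$ is drawn from the probability vector $p(t)$, we set

$$V=\sum_{t=1}^T\big(\tau-\langle p(t),\mu\rangle\big),\qquad R=\sum_{t=1}^T\sum_{k=1}^K\big(p_k^*-p_k(t)\big)r_k\mu_k .$$

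## 4. Constrained Thompson Sampling

In interval $t$, Con-TS does the following:

1. Draw $\tilde\mu(t)$ from the posterior distribution of $\mu$.
2. Set $p(t)=\pi(\tilde\mu(t))$ and draw $k(t)\sim p(t)$.
3. Observe $x(t)$ and update the posterior.

For the uniform prior on $[0,1]^K$, the posteriors are independent Beta distributions and this is Algorithm 1 of Saxena et al. (2019). We call $t$ a *fallback interval* if $\tilde\mu(t)\notin F$, and write $J$ for the number of such intervals.

## 5. Theoretical Analysis

### 5.1 Preliminaries

Let $\mathcal H(t)$ consist of all samples, arms and outcomes before interval $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H(t)]$. Given $\mathcal H(t)$, the sample $\tilde\mu(t)$ has the same law as $\mu$, and the pair $(\tilde\mu(t),k(t))$ is independent of $\mu$. Define

$$q_k(t)=\mathbb E_t[p_k^*],\qquad m_k(t)=\mathbb E_t[\mu_k],\qquad m_k^*(t)=\frac{\mathbb E_t[p_k^*\mu_k]}{q_k(t)},$$

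with $m_k^*(t)=m_k(t)$ if $q_k(t)=0$. Then arm $k$ is played with conditional probability $\mathbb E_t[p_k(t)]=q_k(t)$. We drop the argument $t$ where it is clear, and put

$$d_k=m_k^*-m_k,\qquad \Delta_t=\sum_kq_k|d_k| .$$

**Lemma 1.** *For every prior, $\mathbb E\sum_{t=1}^T\Delta_t\le\sqrt{2KT}$.*

*Proof.* For $a,b\in[0,1]$,

$$\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-\tfrac12(a-b)^2.\tag{3}$$

Indeed, write $a=\sin^2u$ and $b=\sin^2v$ with $u,v\in[0,\pi/2]$. The left side is $\cos(u-v)\le1-\frac12\sin^2(u-v)$, and $a-b=\sin(u-v)\sin(u+v)$.

Condition on $\mathcal H(t)$. If arm $k$ is played, Bayes' rule multiplies $q_k$ by $m_k^*/m_k$ with probability $m_k$, and by $(1-m_k^*)/(1-m_k)$ otherwise. By (3), the mean of $\sqrt{q_k(t+1)}$ is then at most $\sqrt{q_k}\,(1-d_k^2/2)$. If another arm is played, $q_k(t+1)$ has mean $q_k$, so its square root has mean at most $\sqrt{q_k}$. The first case has probability $q_k$, and hence

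$$\mathbb E_t\sqrt{q_k(t+1)}\le\sqrt{q_k}-\tfrac12\,q_k^{3/2}d_k^2 .$$

Sum over $k$ and $t$, and note that $\sum_k\sqrt{q_k}\le\sqrt K$. Telescoping gives $\mathbb E\sum_{t,k}q_k^{3/2}d_k^2\le2\sqrt K$. By Cauchy–Schwarz,

$$\mathbb E\sum_{t,k}q_k|d_k|\le\Big(\mathbb E\sum_{t,k}q_k^{3/2}d_k^2\Big)^{1/2}\Big(\mathbb E\sum_{t,k}\sqrt{q_k}\Big)^{1/2}\le\sqrt{2\sqrt K\cdot T\sqrt K}.\qquad\blacksquare$$

### 5.2 Finite-Time Bounds

**Theorem 2 (violation).** *For every prior with $\mathbb P(\mu\in F)=1$,*

$$\mathbb E[V_+]\le\sqrt{2KT}+\sqrt T .$$

Each $\tilde\mu(t)$ has the prior as its marginal law, so the hypothesis says exactly that the sampled LPs are almost surely feasible.

*Sketch of the proof:* The vector $p(t)$ meets the target under $\tilde\mu(t)$. We compare both its sampled and its true success probability with the outcome $x(t)$. This leaves $\sum_t\Delta_t$ and two martingales. The full proof is in Sec. 8.1.

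**Theorem 3 (regret).** *For every prior, $|\mathbb E[R]|\le r_{\max}\sqrt{2KT}$.*

*Sketch of the proof:* The conditional regret in interval $t$ equals $\sum_kr_kq_kd_k$. The full proof is in Sec. 8.2.

**Theorem 4 (uniform prior).** *Let the prior be uniform on $[0,1]^K$, let $\tau<1$, and put $\kappa=\frac{1-\tau^K}{1-\tau}\le\min\{K,\frac1{1-\tau}\}$. Then*

$$\mathbb E\big[V_+\mathbf 1_{\{\mu\in F\}}\big]\le\sqrt{2KT}+\sqrt T+4\tau\kappa\sqrt{KT},\tag{4}$$

$$\mathbb E[R_+]\le r_{\max}\Big(\sqrt2+\frac{\tau}{1-\tau}\big(16+8\sqrt{1+\log K}\big)\Big)\sqrt{KT}.\tag{5}$$

The right side of (4) is within the bound in (1), uniformly in $\tau$. For fixed $\tau$, the two bounds are $O(\sqrt{KT})$ and $O(r_{\max}\sqrt{KT\log K})$, the rates announced by Saxena et al. (2019).

*Sketch of the proof:* A Beta tail bound limits the number of fallback intervals. For (5), we use the fact that Con-TS can beat the benchmark only by missing the target. The full proof is in Sec. 8.3.

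## 6. Counterexamples

The following examples show why the statements above differ from (1) and (2).

**Feasibility is needed.** Let $M=\max_k\mu_k$. Every policy has $V\ge T(\tau-M)$. Under the uniform prior, therefore,

$$\mathbb E[V_+]\ge T\int_0^\tau m^K\,dm=\frac{\tau^{K+1}}{K+1}\,T .$$

So (1) fails if infeasible instances are counted.

**The sampler must match the prior.** Take $K=2$, $\tau=1$ and $\mu=(1,0)$, and run the Beta sampler. Almost surely every interval is a fallback interval, so $V=T/2$ and $R=r_1T/2$. Thus neither (1) nor (2) holds for the fixed Beta sampler under arbitrary priors.

**Bound (2) fails even when both hypotheses hold.** Take $K=2$, $r=(1,2)$, any $\tau\in(0,1)$ and a small $\varepsilon>0$. Let the prior, which Con-TS also uses, give equal weight to

$$\mu^+=(\tau+\varepsilon,\ \tau+\varepsilon),\qquad\mu^-=(\tau+\varepsilon,\ \tau-\varepsilon).$$

Both LPs are strictly feasible, with unique solutions $\pi(\mu^+)=(0,1)$ and $\pi(\mu^-)=(\frac12,\frac12)$. When $\mu=\mu^+$, an interval adds $(\tau+\varepsilon)/2$ to $R$ if the sample is $\mu^-$, and adds zero otherwise.

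Fix $T$ and let $\varepsilon\to0$. On each of the finitely many sequences of arms and outcomes, the posterior weights tend to $1/2$. Hence

$$\liminf_{\varepsilon\to0}\mathbb E[R_+]\ge\frac12\cdot\frac T2\cdot\frac\tau2=\frac{\tau T}8 .$$

For $\tau=0.75$ and $T=10^6$ this is $93{,}750$, while the right side of (2) is below $46{,}000$. The original proof exchanges $p^*$ and $p(t)$ inside a positive part that also involves $\mu$. Equality of their conditional laws does not justify that step.

## 7. Conclusions and Future Work

One potential, $\sum_k\sqrt{q_k}$, controls both the violation and the Bayesian regret of Con-TS. The proof allows dependent arms, so it covers priors that encode monotone success probabilities or unimodal throughput. The positive-part regret has no sublinear prior-independent bound. We leave open whether, for the uniform prior, it satisfies (2) with the printed constants for every $\tau$.

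## 8. Appendices

### 8.1 Proof of Violation Bound

Let the prior be arbitrary for now, and define

$$A_t=\langle p(t),\tilde\mu(t)\rangle-x(t),\qquad B_t=x(t)-\langle p(t),\mu\rangle,\qquad W=\sum_t(A_t+B_t).$$

Outside fallback intervals we have $\langle p(t),\tilde\mu(t)\rangle\ge\tau$, so $V\le W+\tau J$.

Given $\mathcal H(t)$, the pair $(p(t),\tilde\mu(t))$ has the law of $(p^*,\mu)$. Thus $\mathbb E_tA_t=\sum_kq_km_k^*-\sum_kq_km_k\le\Delta_t$, and

$$W\le\sum_t\Delta_t+\sum_t(A_t-\mathbb E_tA_t)+\sum_tB_t .$$

The second sum is a martingale with respect to the history. The third is a martingale with respect to the history together with $\mu$. Since $|A_t|,|B_t|\le1$, each of these two sums $Y$ has $\mathbb EY=0$ and $\mathbb EY^2\le T$. Hence $\mathbb E[Y_+]=\frac12\mathbb E|Y|\le\frac12\sqrt T$. With Lemma 1, we obtain

$$V_+\le W_++\tau J,\qquad\mathbb E[W_+]\le\sqrt{2KT}+\sqrt T.\tag{6}$$

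If $\mathbb P(\mu\in F)=1$, then $J=0$ almost surely, and Theorem 2 follows. $\blacksquare$

### 8.2 Proof of Regret Bound

Given $\mathcal H(t)$, the vector $p(t)$ is independent of $\mu$ and has mean $q(t)$. Therefore

$$\Big|\mathbb E_t\sum_k\big(p_k^*-p_k(t)\big)r_k\mu_k\Big|=\Big|\sum_kr_k\big(q_km_k^*-q_km_k\big)\Big|\le r_{\max}\Delta_t .$$

Summing over $t$ and applying Lemma 1 proves Theorem 3. $\blacksquare$

### 8.3 Proof of the Bounds for the Uniform Prior

Write $\mathbb P_\mu$ and $\mathbb E_\mu$ for conditioning on $\mu$, and let $N_k(t)$ count the plays of arm $k$ before interval $t$. Let $M=\mu_j$ and $M'$ be the largest and second largest coordinates of $\mu$. We use Hoeffding's lemma (Hoeffding, 1963): if $X\in[0,1]$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for all real $\theta$.

**Step 1: a tail bound.** For real $n\ge0$, $z>0$ and either sign, we claim that

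$$\mathbb P_\mu\big(\pm(\tilde\mu_k(t)-\mu_k)>z,\ N_k(t)+1>n\big)\le e^{-nz^2}.\tag{7}$$

Take the plus sign and assume $\mu_k+z\le1$, as otherwise the event is empty. Suppose that arm $k$ has had $S$ successes in $N=N_k(t)$ plays. Its Beta sample is distributed as the $(S+1)$-th smallest of $N+1$ independent uniform variables. Given the history, it therefore exceeds $\mu_k+z$ with probability $\mathbb P(\mathrm{Bin}(N+1,\mu_k+z)\le S)$. By Markov's inequality and Hoeffding's lemma with $\theta=-2z$, this is at most

$$e^{2zS-2z(N+1)(\mu_k+z)+(N+1)z^2/2}\le Z\,e^{-(N+1)z^2},\qquad Z=e^{2z(S-N\mu_k)-Nz^2/2}.$$

By Hoeffding's lemma again, each play of arm $k$ multiplies $Z$ by a factor with conditional mean at most one. So $\mathbb E_\mu Z\le1$, which gives (7). For the minus sign, exchange successes and failures.

**Step 2: counting plays.** For $c\ge1$, define the nonincreasing function

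$$\phi_c(z)=\min\Big\{T,\ \inf_{n\ge0}\big(Kn+cTe^{-nz^2}\big)\Big\}.$$

Put $b=\sqrt{1+\log c}$ and substitute $z=u\sqrt{K/T}$. Use the bound $T$ for $u\le b$, and take $n=z^{-2}\log(cu^2)$ for $u>b$. Since $1+\log b\le b$,

$$\frac1{\sqrt{KT}}\int_0^\infty\phi_c(z)\,dz\le b+\int_b^\infty\frac{1+\log(cu^2)}{u^2}\,du=2b+\frac{2(1+\log b)}b\le2b+2.\tag{8}$$

We first bound the total overshoot $D=\sum_{t,k}p_k(t)(\tilde\mu_k(t)-\mu_k)_+$. At most $Kn$ intervals have $N_{k(t)}(t)+1\le n$. By (7) and a union bound over the arms, $\sum_t\mathbb P_\mu(\tilde\mu_{k(t)}(t)-\mu_{k(t)}>z)\le\phi_K(z)$. Integrating over $z$ gives, for every $\mu$,

$$\mathbb E_\mu D\le\big(2+2\sqrt{1+\log K}\big)\sqrt{KT}.\tag{9}$$

We next bound $J$ when $M>\tau$. A fallback interval plays arm $j$ with probability $1/K$, so on average at most $Kn$ fallback intervals have $N_j(t)+1\le n$. Every fallback interval has $\mu_j-\tilde\mu_j(t)>M-\tau$, so (7) controls the others. Hence $\mathbb E_\mu J\le\phi_1(M-\tau)$.

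The density $Km^{K-1}$ of $M$ is increasing and has average $\kappa$ on $[\tau,1]$. The average of a product of oppositely monotone functions is at most the product of their averages (Chebyshev's integral inequality). With (8), this gives

$$\mathbb E\big[J\mathbf 1_{\{\mu\in F\}}\big]\le\kappa\int_0^\infty\phi_1(z)\,dz\le4\kappa\sqrt{KT}.\tag{10}$$

Combining (6) and (10) proves (4).

**Step 3: gains over the benchmark.** Scale the rates so that $r_{\max}=1$, and let $g_t=\sum_k(p_k(t)-p_k^*)r_k\mu_k$. Then

$$R_+=R+(-R)_+\le R+\sum_t(g_t)_+ .$$

Suppose $g_t>0$, and write $y=p(t)$ and $s=\langle y,\mu\rangle$. Then $s<\tau$: this follows from the optimality of $p^*$ if $\mu\in F$, and is automatic otherwise. In particular $g_t\le s<\tau$. At least one of $\mu$ and $\tilde\mu(t)$ lies in $F$, since otherwise $y=p^*$. There are two cases.

*Exactly one lies in $F$.* The pair $(\mu,\tilde\mu(t))$ is exchangeable, so the expected number of such intervals is at most $2\,\mathbb E[J\mathbf 1_{\{\mu\in F\}}]$. By (10), they contribute at most $8\tau\kappa\sqrt{KT}$ to $\mathbb E\sum_t(g_t)_+$.

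*Both lie in $F$.* Let $\eta=(\tau-s)/(M-s)\in(0,1]$, and let $e_j$ be the point mass on arm $j$. The vector $(1-\eta)y+\eta e_j$ is feasible for $\mu$, so its throughput is at most that of $p^*$. Hence

$$g_t\le\eta\sum_{k\ne j}y_k\mu_k=\eta\,(s-y_jM)\le\eta\,\tau(1-y_j).$$

Put $\gamma=\max(M-\tau,\,M-M')$. Since $M-s\ge M-\tau$ and $M-s\ge(1-y_j)(M-M')$, we have $M-s\ge(1-y_j)\gamma$. It follows that

$$g_t\le\frac\tau\gamma(\tau-s)\le\frac\tau\gamma\langle y,\tilde\mu(t)-\mu\rangle .$$

These intervals therefore contribute at most $\tau D\,\mathbf 1_{\{\mu\in F\}}/\gamma$ to $\sum_t(g_t)_+$.

**Step 4: averaging over the prior.** The pair $(M,M')$ has density $K(K-1)(m')^{K-2}$ on $0<m'<m<1$. Let $z\le h=(1-\tau)/2$. The event $\{\mu\in F,\ \gamma<z\}$ confines the pair to a region of area at most $z^2$ on which $m'\le\tau+z$. Since $\binom K2(1-w)^2w^{K-2}\le1$ for $w\in[0,1]$,

$$\mathbb P(\mu\in F,\ \gamma<z)\le z^2K(K-1)(\tau+z)^{K-2}\le\frac{2z^2}{(1-\tau-z)^2}.$$

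Consequently,

$$\mathbb E\Big[\frac{\mathbf 1_{\{\mu\in F\}}}{\gamma}\Big]=\int_0^\infty\frac{\mathbb P(\mu\in F,\ \gamma<z)}{z^2}\,dz\le\int_0^h\frac{2\,dz}{(1-\tau-z)^2}+\frac1h=\frac4{1-\tau}.$$

Combining this with Theorem 3, Step 3 and (9), which holds for each fixed $\mu$, yields

$$\mathbb E[R_+]\le\Big(\sqrt2+8\tau\kappa+\frac{4\tau}{1-\tau}\big(2+2\sqrt{1+\log K}\big)\Big)\sqrt{KT}.$$

Since $\kappa\le1/(1-\tau)$, this proves (5). $\blacksquare$
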